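\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\SUM}{\textup{SUM}}
\newcommand{\MAJ}{\textup{MAJ}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Reformer attention: the arithmetic of the chunk size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reformer avoids quadratic attention by sorting tokens by hash value and cutting the sorted list into chunks of size $B$. We show that its expressive power depends on the prime factorization of $B$. For constant $B$, constant-depth Reformers with boundedly many heads and polynomial padding compute exactly the circuit class $\AC[B]$. When $B$ is a prime power, adding $N$ polynomially bounded integers with $H$ heads takes $\Theta(1+\log N/\log(BH\log N))$ layers, although one head of standard attention suffices. The lower bound is unconditional and allows unlimited width and precision. A chunk size with a growing number of distinct prime factors needs asymptotically fewer layers than every prime power of polylogarithmic size. We also show that a single narrow head per layer solves Match2 in constant depth and $k$-hop in depth $O(\log k)$, and that the latter is nearly optimal for constant prime-power chunk sizes.
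\end{abstract}

\section{Introduction}

A common way to speed up attention is to let each token attend to a few others, chosen according to their content. Reformer \citep{reformer} is an early and influential design of this kind. It hashes the tokens, sorts them by hash value, cuts the sorted list into chunks of $B$ tokens, and applies attention locally. The last step is cheap, and chunks of equal size are convenient for batching.

\citet{liu} compared such mechanisms by their representational power. They proved that transformers built from Approximate Nearest Neighbor Attention (ANNA) are equivalent to Massively Parallel Computation (MPC), and that they can simulate low-rank attention. They also formalized Reformer as a computational model, but analyzed it only with the sorting step disabled.

In this work we determine what that step contributes. The chunk size, which appears to be a mere batching parameter, turns out to act as a modulus.

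\subsection{Reformer without sorting}

The task $\SUM$ asks the last input token to output $x_1+\dots+x_N$, where $x_i\in[M]$. One head of standard attention or ANNA solves it by attending uniformly. \citet[Appendix E]{liu} showed that a Reformer whose chunks are \emph{fixed in advance} needs $\Omega(\log_B N)$ layers, because after $L$ layers a token depends on at most $B^L$ inputs. They concluded that any further power must be due to sorting.

Their argument does not extend to the actual architecture. After one sort, the identity of a token's chunk-mates can depend on every input. For example, let $B=2$ and sort a string of bits so that the ones come first. The last one is paired with another one exactly when the number of ones is even. A token that reads a single other token has thus learned the parity of the input.

This suggests our question: \emph{what does sorting into chunks compute, and how many layers does it save on $\SUM$?}

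\subsection{Our contributions}

Our first result identifies the model. Here $\AC[B]$ is the class of functions with polynomial-size, constant-depth circuits of AND, OR, NOT and mod-$B$ counting gates.

\begin{theorem}[Informal version of Corollary~\ref{cor:class}]
For each constant $B\ge2$, Reformers with chunk size $B$, constant depth, a constant number of heads and polynomial padding compute exactly $\AC[B]$.
\end{theorem}

In this sense chunk size $64$ is equivalent to chunk size $2$, incomparable with chunk size $81$, and strictly weaker than chunk size $6$.

Our main result concerns $\SUM$ and needs no padding. All parameters may grow with $N$. Let $\omega(B)$ be the number of distinct prime factors of $B$.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}]
A Reformer with chunk size $B$ and $H$ heads computes $\SUM$ on $[M]^N$ in depth
\[
O\left(1+\frac{\log N}{\log(BH)+\omega(B)\log\log N}+\frac{\log\min\{N,\log M\}}{\log(BH)}\right).
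\]
If $B$ is a prime power, this is optimal up to a constant factor for all $N,M,B,H$, even with unlimited width and precision, random hashing and polynomial padding.
\end{theorem}

For $M=N^{O(1)}$ this has three consequences.
\begin{enumerate}
\item For constant $H$ and a constant prime power $B$, sorting lowers the depth from $\Theta(\log N)$ to $\Theta(\log N/\log\log N)$.
\item For prime powers, and in particular powers of two, constant depth is possible exactly when $BH=N^{\Omega(1)}$. Below this threshold Reformer cannot simulate ANNA, standard attention or MPC with constant overhead in depth.
\item If $\omega(B)\to\infty$, however slowly, one head achieves depth $o(\log N/\log\log N)$. No prime power with $BH\le(\log N)^{O(1)}$ does so. Smaller chunks can therefore be provably better, on a task whose statement involves no modulus.
\end{enumerate}

The last term of the depth bound is necessary for every $B$, up to an additive $O(\log\log N)$ (Theorem~\ref{thm:allB}). We do not prove that the middle term is necessary when $\omega(B)\ge2$. With padding, doing so would separate majority from $\AC[6]$.

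We then study the two reasoning tasks considered by \citet{liu}. With one head and embedding dimension $O(B)$, Reformer solves Match2 in $O(1)$ layers and $k$-hop in $O(\log k)$ layers. For prime powers we prove that $k$-hop needs $\Omega(\log k/\log(BH\log N))$ layers (Section~\ref{sec:tasks}). Finally, the modular counter survives all the masks of the original architecture, where it lets a causally masked layer read the next token (Proposition~\ref{prop:leak}).

\subsection{Other related works}

\citet{hao} placed hard-attention transformers in $\AC$, and our simulation of Reformer by circuits uses their idea of enumerating the states of a token. Exact circuit characterizations are known for padded standard transformers; see \citet{svete}. Recent lower bounds for content-dependent sparsity concern top-$k$ selection by pairwise scores. \citet{ding} uses a switching lemma to prove an average-case bound for Andreev's function with bounded hidden states, and \citet{baliga} bound the scratchpad length needed for multiplication. Reformer's chunks are not selected in this way, and random restrictions do not simplify a layer that computes parity.

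\citet{pagliardini} observed that fixed-size chunks miss some pairs with equal hash values. That a model can leak future tokens despite a causal mask is a known concern \citep{kim}. Our proposition gives an explicit mechanism for it in Reformer.

Our tools come from circuit complexity and parallel algorithms. The equivalence with circuits is analogous to the one for concurrent-write PRAMs \citep{sv}. The bound $\log N/\log\log N$ under unlimited local computation is analogous to that of \citet{bh}, whose restriction method does not handle modular counting. We use the polynomial method of \citet{razborov} and \citet{smol87,smol93} instead. The use of several primes to shrink circuits goes back to \citet{bbr}, and was developed by \citet{ikk} and, for general symmetric functions, by \citet{cw}. The counting circuit in Appendix~\ref{app:upper} is an application of their ideas. Our contributions are the identification of chunking with modular counting, the lower bounds that are independent of width, and the matching constructions on $N$ tokens.

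\section{Preliminaries}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $|y|$ is the number of ones in a bit string $y$. We assume $N\ge4$, $B,M\ge2$ and $H,L\ge1$.

\subsection{Reformer attention}

We use the attention head of \citet[Appendix E]{liu}, with positional encodings and a residual connection. As in their work, element-wise maps are arbitrary functions and may depend on $N$.

\begin{definition}[Reformer]\label{def:ref}
A Reformer with chunk size $B$ acts on $P\ge N$ tokens, where $B$ divides $P$. Token $i$ starts in state $(i,x_i)$, with $x_i$ blank for $i>N$.

A head computes from each state a shared query and key $q_i\in\R^m$, a value $v_i\in\R^m$, and an integer hash $h(q_i)$. It sorts the tokens by $(h(q_i),i)$ and cuts the list into consecutive chunks of size $B$. If $C$ is the chunk of token $i$, the head returns
\[
\frac{\sum_{j\in C}\exp(\langle q_i,q_j\rangle)\,v_j}{\sum_{j\in C}\exp(\langle q_i,q_j\rangle)} .
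\]
In each of $L$ layers, the new state of a token is a function of its old state and the outputs of $H$ heads. Outputs are functions of the final states, and a single output is read at token $N$.
\end{definition}

The Reformer is \emph{unpadded} if $P=N$ and \emph{polynomially padded} if $P=N^{O(1)}$. The \emph{rank} of a token is the number of tokens before it in the sorted list. A \emph{word} has $\Theta(\log P)$ bits. Our constructions satisfy Definition~\ref{def:ref}, are deterministic, and use one word per coordinate. Our lower bounds hold in a stronger model.

\begin{definition}[Generalized Reformer]
Each head sorts the tokens by an arbitrary real function of index and state, with ties broken by index, and forms chunks as above. The \emph{view} of token $i$ is the ordered list of the tokens in the preceding chunk, if there is one, and in its own chunk. Its new state is an arbitrary function of $i$, its $H$ views, and the states of the tokens in them. States may come from any set.
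\end{definition}

This includes the architecture of \citet{reformer}, with attention to the preceding chunk, the same-bucket mask and the causal mask. Each round of hashing counts as a head. A \emph{randomized} model is a distribution over models with the same $B,H,L,P$. It solves a task if it is correct with probability at least $2/3$ on every input.

\subsection{Circuits with modular gates}

A \emph{$B$-circuit} has NOT gates and unbounded fan-in AND, OR and $\mathrm{MOD}_B$ gates. A $\mathrm{MOD}_B$ gate computes any fixed Boolean function of the number of true inputs modulo $B$. The \emph{size} is the number of gates, inputs included, plus the number of wires. For constant $B$, the non-uniform class $\AC[B]$ consists of the functions with $B$-circuits of constant depth and polynomial size. For distinct primes $p,q$, deciding whether $q$ divides $|y|$ is not in $\AC[p]$ \citep{smol87}. We write $\MAJ(y)=\ind{|y|>n/2}$ for $y\in\{0,1\}^n$.

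\section{What sorting and chunking reveal}\label{sec:prim}

All our constructions use three primitives, proved in Appendix~\ref{app:prim}. A \emph{sort key} is an integer in $[0,P^{O(1)}]$, or a tuple of $O(1)$ such integers ordered lexicographically.

\begin{lemma}[Reading a chunk]\label{lem:read}
Suppose each token holds a sort key and a message of $\tau\ge1$ words. One head with $m=O(B\tau)$ sorts by these keys and gives each token the indices, keys and messages of its chunk. In particular, each token learns its rank modulo $B$.
\end{lemma}

\begin{lemma}[Neighbors]\label{lem:nbr}
Suppose each token holds $O(1)$ items, each consisting of a sort key and a message, and all keys are distinct. In $O(1)$ single-head layers, the holder of each item learns its predecessor and successor in key order, or that there is none.
\end{lemma}

\begin{lemma}[Prefix counts]\label{lem:prefix}
Fix disjoint ordered lists of tokens, each token holding a bit. In one single-head layer, each token learns the number of ones before it in its list, modulo $B$.
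\end{lemma}

Lemma~\ref{lem:prefix} also provides broadcast: the first token of a list holds a bit and the others hold zero.

\begin{remark}[The cuts are essential]
Suppose each token instead saw a sliding window of radius $B$ in the sorted list. Compare two runs whose states differ at $s$ tokens. A token whose windows avoid these $s$ tokens in both runs has the same windows in both. Hence at most $(1+4BH)s$ states differ one layer later, and broadcasting one bit to $N$ tokens takes $\Omega(\log N/\log(BH))$ layers.
\end{remark}

Ranks modulo $B$ remain visible in the original architecture. There a token attends to the earlier positions that have its hash value and lie in its chunk or the preceding one.

\begin{proposition}[Reading the next token]\label{prop:leak}
Consider this causally masked attention with $\lfloor 2N/B\rfloor$ attainable hash values. There is one layer with $2B+1$ heads whose output at position $i$ determines $x_{i+1}$, for all $x\in\{0,1\}^N$ and all $2B\le i<N$.
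\end{proposition}

This number of buckets is the default in \citet{reformer}. When the whole sequence is processed at once, as in teacher forcing, such a layer predicts random bits perfectly after the first $2B$. We make no claim that training finds it.

\section{Reformer and modular circuits}

The proofs for this section are in Appendix~\ref{app:circ}.

\subsection{Reformer can simulate circuits}

\begin{theorem}[Reformer simulates circuits]\label{thm:c2r}
A $B$-circuit of size $S$ and depth $\Delta\ge1$ is computed by a Reformer with chunk size $B$, one head, $m=O(B)$ and $O(\Delta)$ layers, on any number $P\ge S$ of tokens divisible by $B$. The implied constants are absolute.
\end{theorem}

\begin{proof}[Proof sketch]
Each gate and each wire gets a token. Prefix counts provide fan-out and $\mathrm{MOD}_B$ gates. An OR gate sorts its true wires directly after itself and inspects its successor.
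\end{proof}

\subsection{Circuits can simulate Reformer}

\begin{theorem}[Circuits simulate Reformer]\label{thm:r2c}
Suppose a generalized Reformer computes a Boolean function on $\{0,1\}^N$. Let $R$ be the largest number of states that any one token attains at any one layer. Then the function has a $B$-circuit of depth $O(L)$ and size $L(PR)^{O(BH)}$. Moreover, $PR\le(2P)^{(3BH)^L}$.
\end{theorem}

Together these theorems give the characterization.

\begin{corollary}\label{cor:class}
Fix $B\ge2$. A family of Boolean functions is in $\AC[B]$ if and only if it is computed by polynomially padded Reformers with chunk size $B$ and $H,L=O(1)$. The class is the same for generalized Reformers and for Reformers with one head and constant embedding dimension.
\end{corollary}

For a prime $p$ and constant $a$, we have $\AC[p^a]=\AC[p]$; see Lemma~\ref{lem:deg}(c). The comparisons between chunk sizes $2$, $6$, $64$ and $81$ now follow from Smolensky's theorem. The separations hold without padding, since by Lemma~\ref{lem:prefix} one unpadded layer computes $|x|\bmod B$.

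\section{The depth of SUM}

\subsection{Lower bounds}

The circuit of Theorem~\ref{thm:r2c} can have size doubly exponential in $L$. For constant $B$ and $H$, applying the Razborov--Smolensky size bound to it gives only $L=\Omega(\sqrt{\log N})$. We avoid this loss by approximating the attention pattern alone. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Prime-power chunks]\label{thm:pp}
Let $B$ be a prime power and $0<\eta<1$. Consider a generalized Reformer in which each initial state depends on at most one bit of $y\in\{0,1\}^n$. For uniform $y$, it outputs $\MAJ(y)$ with probability at most
\[
\frac12+\eta+\frac{D+1}{\sqrt n},\qquad\text{where } D=\bigl(6HB^2\lceil\log(LHP^2/\eta)\rceil\bigr)^L .
\]
In particular, for $n\le P$, success probability $2/3$ requires $L=\Omega(\log n/\log(BH\log P))$.
\end{theorem}

\begin{proof}[Proof sketch]
Let $B=p^a$. We represent the indicator of every possible state of every token by a polynomial over $\F_p$. An element-wise map only adds indicators, so it does not raise the degree, however many states there are. Ranks modulo $B$ are exact low-degree polynomials in the comparisons. Only the $LHP^2$ events ``$j$ directly follows $i$'' need to be approximated.
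\end{proof}

A different argument applies to every chunk size.

\begin{theorem}[Arbitrary chunks]\label{thm:allB}
Let $K=2BH$. On a uniform input from $[M]^N$, a generalized Reformer computes $\SUM$ with probability at most $K^L/N+P^{K^L}/M$.
\end{theorem}

Thus, for all constants $B,H,L$, no unpadded Reformer computes $\SUM$ with $M=N^{K^L+1}$ for large $N$. No fixed depth handles all polynomial ranges $M$, whatever the constant chunk size.

\subsection{A matching construction}

\begin{theorem}[Reformer computes $\SUM$]\label{thm:upper}
For all $N,M,B,H$ with $B$ dividing $N$, an unpadded Reformer with $m=O(B\log(NM)/\log N)$ computes $\SUM$ on $[M]^N$ in depth
\[
O\left(1+\frac{\log N}{\log(BH)+\omega(B)\log\log N}+\frac{\log\min\{N,\log M\}}{\log(BH)}\right).
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}[Proof sketch]
A shallow addition tree reduces the number of summands and frees most of the tokens. The freed tokens run a circuit that counts $(\log N)^{\Omega(\omega(B))}$ bits in constant depth, by counting modulo a power of each prime factor of $B$. Details are in Appendix~\ref{app:upper}.
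\end{proof}

\begin{corollary}[Optimal depth]\label{cor:tight}
Let $B$ be a prime power. The least depth of an unpadded Reformer for $\SUM$ on $[M]^N$ is
\[
\Theta\left(1+\frac{\log N}{\log(BH\log N)}+\frac{\log\min\{N,\log M\}}{\log(BH)}\right).
\]
The lower bound also holds for randomized generalized Reformers with polynomial padding.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Theorems~\ref{thm:pp} and~\ref{thm:allB} extend to randomized models by averaging. On inputs from $\{1,2\}^N$ the sum determines the majority, so Theorem~\ref{thm:pp} gives the middle term.

By Theorem~\ref{thm:allB}, either $K^L\ge N/3$ or $P^{K^L}\ge M/3$. In both cases $\min\{N,\log M\}\le3K^L\log P$. Hence the last term is $O(L+\log\log N/\log(BH))$. Since $\log(BH\log N)\le(1+\log\log N)\log(BH)$, the quantity $\log\log N/\log(BH)$ is at most a constant times the middle term, and so is $O(L)$.
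\end{proof}

\section{Reformer for reasoning tasks}\label{sec:tasks}

Although Reformer is slow at summation, it handles two standard reasoning tasks well. The proofs are in Appendix~\ref{app:tasks}.

\subsection{Reformer solves Match2}

In Match2 \citep{sht23}, the input lies in $[M]^N$ with $M=N^{O(1)}$. Token $i$ must decide whether $x_i+x_j\equiv0\pmod M$ for some $j$.

\begin{theorem}\label{thm:match}
For every $B$ dividing $N$, an unpadded Reformer with one head, $m=O(B)$ and $O(1)$ layers solves Match2.
\end{theorem}

\subsection{Reformer solves \texorpdfstring{$k$}{k}-hop}

For $w\in\Sigma^N$, let $\sigma(i)=j+1$, where $j<i$ is the last earlier position with $w_j=w_i$. If there is none, let $\sigma(i)=0$. Set $\sigma(0)=0$ and $w_0=\bot$. In $k$-hop \citep{sht24}, token $i$ must output $w_{\sigma^k(i)}$.

\begin{theorem}\label{thm:hop}
Let $k\ge2$ and $|\Sigma|\le N$.
\begin{enumerate}
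\item For every $B$ dividing $N$, an unpadded Reformer with one head, $m=O(B)$ and $O(\log k)$ layers solves $k$-hop.
\item If $B$ is a prime power and $|\Sigma|\ge4k+1$, every randomized generalized Reformer for $k$-hop has $L=\Omega(\log k/\log(BH\log P))$.
\end{enumerate}
\end{theorem}

For constant $B,H$ and polynomial padding, the two bounds differ by a factor $O(\log\log N)$. By comparison, the ANNA construction of \citet{liu} uses $N^{\Omega(1)}$ heads and dimensions, and its optimality rests on a conjecture about MPC.

\section{Conclusion and future work}

Cutting a sorted list into equal chunks gives attention a counter modulo the chunk size. This counter and the search for neighbors account for the entire constant-depth power of Reformer. For prime-power chunks, they determine the depth of summation up to a constant factor.

Several questions remain. For $B=6$ with padding, a superconstant depth lower bound for majority is equivalent to $\MAJ\notin\AC[6]$, which to our knowledge is open. The unpadded case may be easier. There is also a $\log\log N$ gap for $k$-hop. Finally, our constructions use arbitrary element-wise maps, and most use polynomially many hash values. Whether trained models exploit chunk boundaries is an empirical question that we have not studied.

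\appendix

\section{Proofs for Section~\ref{sec:prim}}\label{app:prim}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
We encode a set by its power sums, as in \citet{deepsets}. Write the sort keys as integers $\kappa_i\in[0,P^c]$. Choose a prime $\pi\in(P,2P]$. Encode the index, key and message of token $i$ as an element $a_i$ of a field of order $\pi^{O(\tau)}$. Let $v_i$ list the coordinates of $a_i,a_i^2,\dots,a_i^B$ over $\F_\pi$, written as integers in $[0,\pi)$.

Let $\delta$ be the largest power of two not exceeding $P^{-c-3}$. Set $q_i=\delta\kappa_ie_1$ and $h(q)=\lfloor\langle q,e_1\rangle/\delta\rfloor$, so that $h(q_i)=\kappa_i$. All logits lie in $[0,\gamma]$ with $\gamma=P^{-6}$. Each attention weight is therefore within a factor $e^\gamma$ of $1/B$. In every coordinate, $B$ times the output differs from $\sum_{j\in C}v_j$ by at most $B\pi(e^\gamma-1)\le4P^{-4}\le1/4$. Rounding recovers this integer sum, and $O(\log P)$ bits of precision suffice.

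Reduction modulo $\pi$ gives $\sum_{j\in C}a_j^s$ for $s\in[B]$. Since $\pi>B$, Newton's identities determine the polynomial $\prod_{j\in C}(T-a_j)$, and hence its roots. The keys and indices give the position of each token within its chunk, which is its rank modulo $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nbr}]
First suppose each token holds at most one item. Give the empty tokens dummy items with distinct keys above all the others. For each $a\in\{1,2,3\}$, run two layers that sort by the keys, except that token $a$ is placed first in one layer and last in the other. Messages always include the true key.

Suppose tokens $u,v$ hold consecutive items, and choose $a\notin\{u,v\}$. For some $t$, their ranks in the two layers for $a$ are $(t+1,t+2)$ and $(t,t+1)$. As $B\ge2$, they share a chunk at least once. Each token can therefore take the closest key on either side among all those it has seen.

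As a special case, tokens can exchange messages along any fixed matching, by giving matched tokens consecutive keys.

In general, store the items of each token in $O(1)$ slots. Split the tokens into at most eight classes of size at most $P/4$. A \emph{group} consists of the items in a given slot of a given class. For each pair of groups, use two fixed matchings to copy their items to distinct tokens outside their classes. There are at most $P/2$ slots to copy and at least $P/2$ such tokens. Run the one-item procedure on the copies and send the answers back. Consecutive items remain consecutive in any pair of groups containing both, so the closest answer on either side is correct. There are $O(1)$ pairs of groups.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
Sort by list, with unlisted tokens last. Within a list, put the ones first in their original order, followed by the zeros in reverse order. Each token can compute such a key by itself. A list of length $n$ occupies ranks $o,\dots,o+n-1$, where $o$ does not depend on the input.

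Suppose a token is preceded in its list by $s$ tokens, of which $u$ hold a one. Its rank is $o+u$ if it holds a one, and $o+n-1-(s-u)$ otherwise. In both cases the rank modulo $B$ determines $u$ modulo $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leak}]
We may assume $N>2B$. Each head serves the positions $i$ in one residue class modulo $2B+1$. For these positions the intervals $\{i-2B+1,\dots,i+1\}$ are disjoint. Give each interval three consecutive attainable hash values, and give all remaining tokens one larger value. This uses at most $3N/(2B+1)+1\le2N/B$ values.

The first $2B$ tokens of an interval use a common query vector with the middle hash value. Token $i+1$ uses the lower value if $x_{i+1}=1$ and the upper value otherwise. Then token $i$ has rank $\rho=o+2B-1+x_{i+1}$, where $o\ge0$ does not depend on the input.

Let $s=B+(\rho\bmod B)\le2B-1$. After masking, token $i$ attends to exactly the positions $i-s,\dots,i-1$, with equal weights. With values $v_j=j$ its output is $i-(s+1)/2$. This determines $\rho\bmod B$ and hence $x_{i+1}$.
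\end{proof}

\section{Reformer and circuits simulate each other}\label{app:circ}

\begin{proof}[Proof of Theorem~\ref{thm:c2r}]
Assign distinct tokens to the gates and wires, giving each input gate the token that holds its bit. Other gates start with value zero. Repeat the following steps $\Delta$ times.
\begin{enumerate}
\item For each gate, form the list consisting of the gate and then its outgoing wires. The gate holds its current value and the wires hold zero. By Lemma~\ref{lem:prefix}, each wire learns the value of its source.
\item For each gate, form the list consisting of its incoming wires and then the gate. By Lemma~\ref{lem:prefix}, the gate learns the number of true wires modulo $B$. This evaluates the $\mathrm{MOD}_B$ and NOT gates.
\item Give each OR gate $g$ the key $(g,0,0)$. Give an incoming wire $e$ the key $(g,1,e)$ if it is true and $(g,2,e)$ otherwise. The gate is true exactly when its successor has a key of the form $(g,1,e)$, which it learns by Lemma~\ref{lem:nbr}. Treat AND gates dually.
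\end{enumerate}
After $t$ repetitions all gates of depth at most $t$ are correct. One more exchange sends the output to token $N$.
\end{proof}

For the converse and for Appendix~\ref{app:lower} we need a formula for views. Fix a head. Write $i\prec j$ if $i$ precedes $j$ in its order, and let $\rho_j=\sum_u\ind{u\prec j}$ be the rank of $j$. For $i\ne j$, let $A_{ij}$ indicate that $j$ directly follows $i$. Then
\begin{equation}\label{eq:succ}
1-A_{ij}=\ind{j\prec i}\vee\bigvee_u\ind{i\prec u\prec j}.
\end{equation}
The view of $i$ is a list $J=(j_1,\dots,j_b)$ of $b\in\{B,2B\}$ distinct tokens, with $i$ among the last $B$. For every such list,
\begin{equation}\label{eq:view}
\ind{\text{the view of $i$ is }J}=\beta_J\prod_{s=1}^{b-1}A_{j_sj_{s+1}},
\qquad
\beta_J=\begin{cases}
1-\sum_{u\ne j_1}A_{uj_1}&\text{if }b=B,\\
\ind{\rho_{j_1}\equiv0\bmod B}&\text{if }b=2B.
\end{cases}
\end{equation}
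In the first case $\beta_J$ says that $j_1$ has no predecessor.

\begin{proof}[Proof of Theorem~\ref{thm:r2c}]
For each layer, token and attainable state, we build a gate indicating that the token is in that state. Initially these gates are literals or constants.

Given the gates for one layer, each comparison $\ind{i\prec j}$ is an OR over pairs of states. Equations~\eqref{eq:succ} and~\eqref{eq:view} give the indicators of all views in constant depth, using one $\mathrm{MOD}_B$ gate per token and head. The indicator of a new state is an OR over the $(PR)^{O(BH)}$ choices of views and viewed states that produce it. Each choice is tested by an AND. Thus a layer costs constant depth and size $(PR)^{O(BH)}$. The output is an OR over accepting states.

Let $R_\ell$ be the largest number of states of a token after layer $\ell$. Then $R_0\le2$. Counting views and viewed states gives
\[
PR_{\ell+1}\le P\bigl(2(PR_\ell)^{2B}\bigr)^H\le(PR_\ell)^{2BH+H+1}\le(PR_\ell)^{3BH}.\qedhere
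\]
\end{proof}

\section{Lower bounds for SUM}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:pp}}

Let $B=p^a$. Consider maps $Y$ from $\{0,1\}^n$ to arbitrary sets, and let $G\subseteq\{0,1\}^n$. Say that $Y$ has \emph{degree at most $d$ on $G$} if, for every value $z$, the indicator $\ind{Y=z}$ agrees on $G$ with a polynomial over $\F_p$ of degree at most $d$. This property is preserved when $G$ shrinks.

\begin{lemma}\label{lem:deg}
The following hold for degrees on $G$.
\begin{enumerate}
\item[(a)] If $Y$ has degree at most $d$, so does every function of $Y$.
\item[(b)] Suppose $Y$ has degree at most $d$, and for every value $z$ the map $Z_z$ has degree at most $d'$. Then $(Y,Z_Y)$ has degree at most $d+d'$. In particular, degree bounds add over tuples.
\item[(c)] If bits $Y_1,\dots,Y_s$ have degree at most $d$, their sum modulo $B$ has degree at most $(B-1)d$.
\item[(d)] For such bits and any integer $t\ge1$, one can delete at most $2^{n-t}$ points from $G$ so that their OR has degree at most $(p-1)td$.
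\end{enumerate}
\end{lemma}

\begin{proof}
For (a), add the indicators of the finitely many attained values in each preimage. For (b), the indicator of the value $(z,z')$ is $\ind{Y=z}\ind{Z_z=z'}$.

For (c), let $e_b$ be the elementary symmetric polynomial of degree $b$. On bits with integer sum $S$, its value is $\binom Sb$. By Lucas' theorem, $e_{p^j}$ modulo $p$ is the $j$-th base-$p$ digit of $S$. The indicator of the residue with digits $c_0,\dots,c_{a-1}$ is therefore $\prod_{j<a}\bigl(1-(e_{p^j}-c_j)^{p-1}\bigr)$. It has degree at most $p^a-1$ in the bits.

Part (d) is Razborov's approximation. Choose independent uniform $c_{bu}\in\F_p$ and consider
\[
1-\prod_{b=1}^t\Bigl(1-\bigl(\textstyle\sum_uc_{bu}Y_u\bigr)^{p-1}\Bigr).
\]
At each point of $G$ this differs from the OR with probability at most $p^{-t}$. Fix coefficients for which it errs on at most $2^{n-t}$ points, and delete those points.
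\end{proof}

Let $t=\lceil\log(LHP^2/\eta)\rceil$. Initially $G=\{0,1\}^n$ and every state has degree at most $1$. Suppose that before some layer every state has degree at most $d$ on $G$, and fix a head of that layer.

By (a) and (b), the bits $\ind{i\prec j}$ have degree at most $2d$, and the bits $\ind{i\prec u\prec j}$ have degree at most $3d$. Apply (d) to \eqref{eq:succ} for each ordered pair. After deleting at most $P^22^{n-t}$ points, every $A_{ij}$ has degree at most $\alpha=3(p-1)td$. By (c), every rank modulo $B$ has degree at most $2Bd$.

By \eqref{eq:view}, each view has degree at most $2B\alpha+2Bd$. For a fixed list $J$, the tuple of states of its tokens has degree at most $2Bd$. By (b), a view together with the states in it has degree at most
\[
2B\alpha+4Bd\le6B(B-1)td+4Bd\le6B^2td .
\]
A new state is a function of $H$ such objects, so it has degree at most $6HB^2td$.

After $L$ layers we have deleted at most $LHP^22^{n-t}\le\eta2^n$ points. On the remaining set $G$, the indicator that the output is $1$ agrees with a polynomial $g$ of degree at most $D$.

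We finish with Smolensky's dimension argument. Let $G'\subseteq G$ be the set where the output is $\MAJ(y)$, so that $g=\MAJ$ on $G'$. Take any $f:\{0,1\}^n\to\F_p$. Delete the monomials of degree above $n/2$ from its multilinear expansion. The result $f_0$ agrees with $f$ wherever $|y|\le n/2$. The same operation in the variables $1-y_i$ gives a polynomial $f_1$ of degree at most $n/2$ that agrees with $f$ wherever $|y|\ge n/2$. Hence $f=(1-g)f_0+gf_1$ on $G'$. The multilinear monomials of degree at most $n/2+D$ thus span all functions on $G'$. Since $\binom nj\le2^n/\sqrt n$,
\[
|G'|\le\sum_{j\le n/2+D}\binom nj\le2^n\left(\frac12+\frac{D+1}{\sqrt n}\right).
\]
Adding the deleted points proves the first claim.

For the second, take $\eta=1/12$, which gives $D+1\ge\sqrt n/12$. We may assume that $n$ exceeds an absolute constant and that $L\le\log n$, since otherwise there is nothing to prove. Then $t=O(\log(HP))$, so $\log D=O(L\log(BH\log P))$. \qed

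\subsection{Proof of Theorem~\ref{thm:allB}}

For a given run and an input position $i$, let $I_0(i)=\{i\}$. Let $I_{\ell+1}(i)$ be the set of tokens that have a member of $I_\ell(i)$ in one of their views at layer $\ell+1$. In each head, a token sees at most $2B$ tokens and is seen by at most $2B$ tokens, itself included. Hence $|I_\ell(i)|\le K^\ell$, and in each run $N\in I_L(i)$ for at most $K^L$ positions $i$. By averaging, fix $i$ with
\[
\Pr[N\in I_L(i)]\le K^L/N .
\]

Fix all inputs other than $x_i$. The \emph{transcript} through layer $\ell$ is the collection of all sorted orders in the first $\ell$ layers. It determines $I_\ell(i)$. It also determines the state of every token outside $I_\ell(i)$. This follows by induction, because such a token sees only tokens outside $I_{\ell-1}(i)$.

Given this transcript, the relative order of the tokens outside $I_\ell(i)$ is fixed in each head of layer $\ell+1$. The full order is then specified by the ranks of the members of $I_\ell(i)$. As $x_i$ varies, the number of complete transcripts is therefore at most
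\[
\prod_{\ell=0}^{L-1}P^{HK^\ell}\le P^{2HK^{L-1}}\le P^{K^L}.
\]
A transcript with $N\notin I_L(i)$ determines the output, which is correct for at most one value of $x_i$. So the probability that $N\notin I_L(i)$ and the output is correct is at most $P^{K^L}/M$. \qed

\section{Reformer computes SUM}\label{app:upper}

Throughout this appendix $P=N$, $\lambda=\log N$ and $r=\omega(B)$.

\begin{lemma}[Trees]\label{lem:tree}
Fix disjoint groups of at most $g$ tokens, each with a leader. In $O(1+\log g/\log(BH))$ layers, each leader can learn the sum of the numbers held in its group, or send a number to its whole group.
\end{lemma}

\begin{proof}
Let $f=\max\{B,H+1\}\ge\sqrt{BH}$. Use an $f$-ary tree of depth $\lceil\log_fg\rceil$, upward for sums and downward for sending. At one level, we have fixed disjoint sets of at most $f$ tokens, and a representative of each set must exchange messages with its other members.

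If $f=H+1$, head $j$ uses Lemma~\ref{lem:nbr} on the matching between representatives and their $j$-th other members. If $f=B$, pack the sets in order into bins of capacity $B$, opening a new bin when the next set does not fit. Two consecutive bins hold more than $B$ tokens, so there are at most $2P/B$ bins. Any $P/B$ of them can be completed, using other tokens, to the chunks of one layer. Two applications of Lemma~\ref{lem:read} therefore suffice.
\end{proof}

\begin{lemma}[Counting circuit]\label{lem:count}
Suppose $N$ exceeds an absolute constant and $r\le3\lambda^{1/10}$. For every $n\in[N]$, there is a $B$-circuit of size at most $2^{\sqrt\lambda}n$ and depth $O(\lambda/(r\log\lambda))$ that outputs the number of ones among $n$ bits, as a binary number of length $\lfloor\lambda\rfloor+1$.
\end{lemma}

\begin{proof}
Let $E=\lfloor\lambda^{1/4}\rfloor$ and $F=E^r-1$, so that $\log F=\Theta(r\log\lambda)$. We first build a constant-depth \emph{counter} for $y\in\{0,1\}^F$. For $0\le s\le F$, we claim that $|y|=s$ if and only if
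\begin{equation}\label{eq:crt}
e_{p^j}(y)\equiv\binom{s}{p^j}\pmod p
\quad\text{for all primes $p\mid B$ and all $j\ge0$ with $p^j<E$.}
\end{equation}
By Lucas' theorem, the conditions for $p$ say that $|y|\equiv s$ modulo the least power of $p$ that is at least $E$. These $r$ moduli are coprime, and their product is at least $E^r>F$. This proves the claim.

Each $e_{p^j}$ is a sum of at most $F^E$ ANDs. Since $p\mid B$, one $\mathrm{MOD}_B$ gate on these ANDs tests one congruence in \eqref{eq:crt}. An AND of the tests gives $\ind{|y|=s}$, and ORs of these indicators give the $b=\lceil\log(F+1)\rceil$ bits of $|y|$. The counter has depth four and size
\[
F^{O(E)}=2^{O(\lambda^{0.35}\log\lambda)} .
\]

Now regard the $n$ input bits as $n$ numbers modulo $2^{\lfloor\lambda\rfloor+1}$. While $n'>F$ numbers remain, divide them into at most $2n'/F$ groups of size $F$, padding with zeros. In each group apply a counter to each bit column. Form $b$ new numbers, placing bit $u$ of the count of column $j$ in position $u+j$ of the $u$-th number and discarding overflow. This preserves the sum modulo $2^{\lfloor\lambda\rfloor+1}$.

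For large $N$, such a stage leaves at most $2bn'/F\le n'/\sqrt F$ numbers. There are thus $O(\lambda/\log F)$ stages and $O(n\lambda)$ counters in total. Add the remaining numbers, at most $\min\{n,F\}$ of them, by a binary tree of carry-lookahead adders. Each adder has constant depth and size $\lambda^{O(1)}$.

The total depth is $O(\lambda/\log F+\log F)$, which is $O(\lambda/(r\log\lambda))$ by the bound on $r$. The total size is $n\lambda^{O(1)}F^{O(E)}\le2^{\sqrt\lambda}n$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All messages will have $O(\log(NM))$ bits, so Lemma~\ref{lem:read} gives the bound on $m$. One tree over all tokens has depth $O(1+\lambda/\log(BH))$. This proves the theorem if $N$ is bounded, if $\log M>\sqrt N$, or if $\log(BH)\ge(r\log\lambda)/10$. Assume that none of these holds. Then
\[
r\log(r/e)\le\log(r!)\le\log B<(r\log\lambda)/10,
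\]
so $r\le3\lambda^{1/10}$ and Lemma~\ref{lem:count} applies.

Let $W=\lceil\log(NM+1)\rceil$, $S=\lceil2^{\sqrt\lambda}\rceil$, $g=2WS$ and $n=\lceil N/g\rceil$. For large $N$ we have $g\le N$, and hence $WSn\le N$. Proceed as follows.
\begin{enumerate}
\item Split the tokens into $n$ groups of size at most $g$. Each leader learns the sum of its group, which is a $W$-bit number.
\item Form $n$ new disjoint groups of $W$ tokens, one containing each leader. Each leader sends its sum to its new group. For $0\le j<W$, the $j$-th member keeps bit $j$.
\item For each $j$, count the ones among the $n$ bits in position $j$, using Lemma~\ref{lem:count}. The $W$ circuits have total size at most $WSn\le N$. The construction of Theorem~\ref{thm:c2r} evaluates them simultaneously.
\item The token holding bit $u$ of the $j$-th count multiplies it by $2^{u+j}$. These tokens and token $N$ form a group of size at most $W(\lambda+1)+1\le g$. Token $N$ learns the sum of these products, which is $\sum_ix_i$.
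\end{enumerate}
Step 3 takes $O(\lambda/(r\log\lambda))$ layers. By Lemma~\ref{lem:tree}, the other steps take
\[
O\left(1+\frac{\log g}{\log(BH)}\right)=O\left(\sqrt\lambda+\frac{\log\log M}{\log(BH)}\right)
\]
layers. In the present case $\sqrt\lambda=O(\lambda/(r\log\lambda))$, $\log(BH)+r\log\lambda=O(r\log\lambda)$ and $\log M\le N$. The stated bound follows.
\end{proof}

\section{Reformer solves Match2 and \texorpdfstring{$k$}{k}-hop}\label{app:tasks}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Call the tokens with a given input value a \emph{class}, and call the one with least index its \emph{leader}. Token $i$ creates items with keys $(x_i\bmod M,0,i)$ and $(-x_i\bmod M,1,i)$. By Lemma~\ref{lem:nbr}, it learns the predecessor of its second item. This predecessor has the form $(-x_i\bmod M,1,j)$ exactly when $i$ is not a leader. For a leader, it has the form $(-x_i\bmod M,0,j)$ exactly when the answer is $1$. Thus the leaders identify themselves and learn their answers.

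Now sort twice by input value. In the first sort, order each class by index. In the second, do the same, except that each leader with answer $1$ moves to the end of its class. A class occupies the same interval of ranks both times. The rank of a non-leader drops by one if its answer is $1$ and is unchanged otherwise. It detects this modulo $B$ by Lemma~\ref{lem:read}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hop}]
\emph{Construction.} We use pointer doubling, as do \citet{sht24} and \citet{liu}. Lemma~\ref{lem:nbr} with keys $(w_i,i)$ gives token $i$ the value $\sigma(i)$. The map $\sigma$, and hence each of its powers, is injective on the positions where it is nonzero.

Suppose token $i$ knows $\sigma^t(i)$. It creates an item with key $(i,0)$ carrying $w_i$, $\sigma(i)$ and $\sigma^t(i)$. If $\sigma^t(i)\ne0$, it also creates an item with key $(\sigma^t(i),1)$. The keys are distinct by injectivity, and the predecessor of the second item has key $(\sigma^t(i),0)$. In $O(1)$ layers token $i$ therefore learns $w_{\sigma^t(i)}$, $\sigma^{t+1}(i)$ and $\sigma^{2t}(i)$. If $\sigma^t(i)=0$, these are $\bot$, $0$ and $0$. Following the binary expansion of $k$ takes $O(\log k)$ such steps.

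\emph{Lower bound.} Let $n=\lfloor\sqrt k\rfloor$ and $y\in\{0,1\}^n$. Use symbols $(t,c)$ for $0\le t\le n$ and $c\in\Z_{n+1}$, further symbols $u_1,\dots,u_{k-n}$, and one filler symbol. Put $u_0=(0,0)$. For $t\in[n]$, let block $t$ be the concatenation, over $c\in\Z_{n+1}$ in a fixed order, of the two-letter words
\[
(t-1,c)\ \ (t,c+y_t).
\]
Write blocks $n,n-1,\dots,1$. Append the two-letter words $u_su_{s-1}$ for $s=1,\dots,k-n$, and then the single letter $u_{k-n}$. The length is $2n^2+2k+1\le4k+1\le N$. Prepend filler symbols to reach length $N$. At most $4k+1$ symbols are needed, and each position depends on at most one bit of $y$.

From position $N$, the first $k-n$ hops lead to the occurrence of $u_0$ that lies after block $1$. Now suppose the current position has symbol $(t-1,c)$ and is either this occurrence (for $t=1$) or a second letter in block $t-1$. The second letters within a block are distinct. So the last earlier occurrence of $(t-1,c)$ is a first letter in block $t$, and the next hop reaches $(t,c+y_t)$.

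After $k$ hops the symbol is $(n,|y|)$, which determines $\MAJ(y)$. Theorem~\ref{thm:pp}, averaged over the randomness of the model, gives $L=\Omega(\log n/\log(BH\log P))$. Since $L\ge1$ and $n=\lfloor\sqrt k\rfloor$, this is the stated bound.
\end{proof}

\end{document}
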